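\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\orth}{\operatorname{orth}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\tilde O}

\title{The Speed Limit of Decentralized Eigendecomposition\\ on an Arbitrary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
This paper determines how many communication rounds a sensor network needs to compute the principal eigenvector of its sample covariance matrix, when the source is too weak to be found by any single node. The number of sensors is proportional to the number $N$ of snapshots. Messages are arbitrary functions of the data, and links may be directed and time-varying. For nearly linear communication, we show that an explicit linear recursion gives the best accuracy at each node after each round, up to factors polynomial in the network parameters, the number of rounds and $\log N$. On a fixed connected graph with a budget of $m$ bits, a transition occurs after $\omega^{-1}\log(N^2/m)+O(\log\log N)$ rounds. Before it, every estimate is asymptotically orthogonal to the eigenvector. After it, a non-backtracking power method recovers the centralized eigenvector. The rate $\omega$ solves an eigenvalue equation in the hop distances. Methods that complete a consensus in every iteration are strictly slower on every incomplete graph.}

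\smallskip
{\small\noindent\textbf{keywords:} decentralized eigendecomposition, power method, round complexity, time-varying networks, Fisher information.}

\section{Introduction}

Subspace methods in array processing start from the leading eigenvectors of the sample covariance matrix. In a network without a fusion center, these must be computed through messages between neighbors. The decentralized power method (d-PM) \cite{SPK} does so by running $P$ iterations of averaging consensus (AC) inside each of $Q$ power iterations.

Suleiman, Pesavento and Zoubir \cite{SPZ} showed that the d-PM converges to the eigenvectors of $K(TW^PT^T)\odot\hat R$ instead of those of the sample covariance matrix $\hat R$. Here $K$ is the number of nodes, $W$ holds the AC weights and $T$ assigns sensors to nodes. The error caused by this mask disappears only as $P$ grows, so accuracy is paid for in latency. Their analysis concerns one algorithm, and it leaves open how much of the latency is unavoidable.

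Later algorithms use fewer rounds. Subspace tracking makes $P$ independent of the target accuracy \cite{YZ}, and momentum reduces $Q$ to the inverse square root of the eigengap, up to logarithms \cite{AEM}. These guarantees are still products of an iteration count and a consensus time.

The closest lower bounds restrict how the data may be used. Simchowitz, El Alaoui and Recht \cite{SER} proved that $\Omega(\log N/\sqrt{\rm gap})$ matrix-vector products are needed. Kacham and Woodruff \cite{KW} proved that $\Omega(\log(N^2/k)/\log\log N)$ rounds of $k$ linear measurements are needed. Exact limits are known for first-order methods \cite{CMW}, and the network bounds of \cite{Sca} concern black-box convex optimization on a worst-case graph. For unrestricted messages, \cite{HLPS,RYA,DH} bound the number of bits in related problems. To our knowledge, none of these works determines the number of rounds on a given network.

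The main contribution of this paper is a bound on the accuracy of every protocol, at every node and every round, on any directed and time-varying network (Theorem~\ref{t:conv}). The second contribution is an algorithm that meets this bound (Theorem~\ref{t:alg}). For a fixed graph, the two results give the optimal number of rounds,
\[
\frac{\log(N^2/m)}{\omega}+O(\log\log N),
\qquad\text{where}\qquad
\lambda_{\max}\big(T\,[e^{-\omega d_{jk}}]\,T^T\big)=\frac{N}{\beta^2}
\]
(Theorem~\ref{t:static}). Here $m$ is the total number of bits, $d_{jk}$ is the hop distance and $\beta/N$ is the signal-to-noise ratio (SNR) per sensor. The matrix $TW^PT^T$ describes the d-PM, and the matrix $T[e^{-\omega d_{jk}}]T^T$ describes the best possible method. The bounds also allow the network to grow with $N$.

We follow \cite{BHO} in measuring a transcript by its Fisher information. The new step is a sharp limit on the factor by which a node can amplify the information it receives (Theorem~\ref{t:node}). The algorithm uses the principle of passing on only extrinsic information, known from orthogonal message passing \cite{MP} and non-backtracking spectral methods \cite{Krz}.

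Section~\ref{s:model} states the measurement model, and Section~\ref{s:prot} defines protocols and the recursion. Section~\ref{s:conv} analyzes arbitrary protocols. Section~\ref{s:alg} analyzes the new algorithm and derives the optimal number of rounds. Section~\ref{s:ex} evaluates the result for several networks. The longer proofs are in the appendices.

Throughout, $(\cdot)^T$ and $(\cdot)^H$ are the transpose and the Hermitian transpose, and $\odot$ is the Hadamard product. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. Gradients in $s\in\mathbb C^N$ are taken in the real coordinates $\sqrt2(\operatorname{Re}s,\operatorname{Im}s)$.

\section{Measurement Model}\label{s:model}

The network has $K$ nodes and $M=\sum_kM_k$ sensors, of which $M_k$ belong to node $k$. The entry $[T]_{ik}$ is one if sensor $i$ belongs to node $k$, and zero otherwise. The $N$ snapshots of one source in white noise are the columns of
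\begin{equation}
Z=as^H+\Xi\in\mathbb C^{M\times N}.
\end{equation}
The waveform $s$ and the noise $\Xi$ have independent $\mathcal{CN}(0,1)$ entries. The array is uncalibrated: its steering vector $a\sim\mathcal{CN}(0,\beta I_M/N)$ is unknown and independent of $s$ and $\Xi$. The constant $\beta>0$ is known. Node $k$ observes its own rows $Z_k=a_ks^H+\Xi_k$.

Given $a$, the true covariance matrix is $aa^H+I_M$, with principal eigenvector $a/\|a\|$. The centralized estimate is the principal unit eigenvector $\hat u$ of $\hat R=ZZ^H/N$. Define
\begin{equation}
\gamma_k=\frac{\beta^2M_k}{N},\qquad \gamma=\sum_k\gamma_k,\qquad \kappa_k=\frac{\gamma_k}{1-\gamma_k}.
\end{equation}

We use the following known phase transition \cite{BBP,BGN}. Let $N\to\infty$ and let $\gamma$ converge. If the limit is below one, then $\hat u^Ha\to0$ in probability. If it is above one, then $|\hat u^Ha|$, the largest eigenvalue of $\hat R$ and the gap to the second eigenvalue all converge in probability to positive constants. Cooperation therefore matters most when $\gamma_k<1<\gamma$ for every $k$.

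\section{Decentralized Protocols and the Gain of a Network}\label{s:prot}

\subsection{Protocols}

Communication takes place in rounds $1,2,\ldots$ In each round a prescribed set of directed links is available. These sets are arbitrary, but do not depend on the data. The \emph{state} $(k,t)$ consists of $Z_k$, a shared random seed independent of the model, and the messages received by node $k$ in rounds $1,\ldots,t$. In round $t+1$, node $k$ sends on each available link a bit string that is any measurable function of this state. The string lengths are fixed in advance and add up to at most $m$. Computation is unrestricted. The d-PM with finite word length is an example.

For $j\ne k$, let $\ell_{jk}(t)$ be the largest $t'\ge0$ such that a message held by $j$ after round $t'$ can reach $k$ by the end of round $t$. Put $\ell_{jk}(t)=-1$ if there is none, and put $\ell_{kk}(t)=t$. The \emph{past} of $(k,t)$ is the set of states $(j,t')$ with $0\le t'\le\ell_{jk}(t)$. It contains the past of each of its members.

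\subsection{The Gain}

The \emph{gain} of the network is defined by $y_k(t)=0$ for $t<0$ and
\begin{equation}\label{e:y}
y_k(t)=1+\sum_{j\ne k}\kappa_j\,y_j\big(\ell_{jk}(t)\big),\qquad t\ge0.
\end{equation}
An \emph{itinerary} is a sequence of nodes $i_0,\ldots,i_p$, with $p\ge0$, in which consecutive nodes differ. They need not be neighbors. Its weight is $\kappa_{i_0}\cdots\kappa_{i_{p-1}}$. Unrolling \eqref{e:y} shows that $y_k(t)$ is the total weight of the itineraries that end at $k$ and that a message can travel between times $0$ and $t$. Such itineraries have $p\le t$. When all $\gamma_j<1$, the gain is nondecreasing in $t$.

\section{Performance Analysis of Arbitrary Protocols}\label{s:conv}

\subsection{Assumptions}

\begin{itemize}
\item[A1:] Every node is below the threshold, that is, $0<\gamma_k<1$.
\item[A2:] The budget satisfies $m\ge N$. With $t$ the number of rounds, $\Lambda$ is any number such that
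\[
\Lambda\ge\max_k\{8,\ K,\ t+1,\ \log N,\ 1/\gamma_k,\ 1/(1-\gamma_k)\}.
\]
\end{itemize}
Constants $C,C_0,C_1$ depend only on $\beta$ unless stated otherwise, and $C$ may change between occurrences. We write $x\lesssim x'$ for $x\le\Lambda^Cx'$, and $\tO(x')$ for a quantity of norm $\lesssim x'$. For a fixed network and $O(\log N)$ rounds, these factors are powers of $\log N$.

\subsection{Bounds on Information and Accuracy}

In the first theorem, $\Pi$ is a record of the exchange between node $k$ and the other nodes. The factor $f$ is the contribution of node $k$ to the likelihood of $s$, and $g$ is the contribution of the others.

\begin{thm}\label{t:node}
Assume A1, A2 and $N\ge\Lambda^{C_0}$. Condition on a value $\sigma$ of $\|a_k\|^2$ with $|\sigma\beta/\gamma_k-1|\le N^{-1/3}$. Let $\Pi$ take at most $2^m$ values, with
\[
\Prob(\Pi=\pi\mid Z_k,a_k,s)=\ind\{Z_k\in\cR_\pi\}\,g_\pi(s).
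\]
Here the sets $\cR_\pi$ have positive measure, and the functions $g_\pi$ take values in $(0,1]$ and are smooth with bounded gradients. Put $f_\pi(s)=\Prob(Z_k\in\cR_\pi\mid s)$. Then
\begin{equation}\label{e:node}
\E\|\nabla\log f_\Pi(s)\|^2\le\Big(1+\frac1\Lambda\Big)\kappa_k\,\E\|\nabla\log g_\Pi(s)\|^2+\Lambda^C\frac mN .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{a:node}.
\end{proof}

Thus a node multiplies the information it receives by at most about $\kappa_k$. The budget enters only through the additive term.

\begin{thm}\label{t:conv}
Under A1 and A2, for every protocol and all unit vectors $v\in\mathbb C^N$ and $u\in\mathbb C^{M_k}$ computed from the state $(k,t)$,
\begin{equation}\label{e:conv}
\E|v^Hs|^2\lesssim\frac mN\,y_k(t),
\qquad
\E|u^Ha_k|^2\lesssim\frac m{N^2}\,y_k(t).
\end{equation}
\end{thm}

\begin{proof}
Both bounds are trivial if $N<\Lambda^{C_0}$. Otherwise, fix the seed and condition on the norms $\|a_j\|$. These are independent of $s$, and they satisfy the hypothesis of Theorem~\ref{t:node} except with probability $e^{-N^{1/4}}$, which contributes negligibly. Given the norms and $s$, the matrices $Z_j$ are independent.

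Let node $k$ also emit, in round $t+1$, the point $\tilde v$ nearest to $v$ in a $1/N$-net of the unit sphere. This adds $O(N\log N)\lesssim m$ bits.

The \emph{cell} of a state $(j,t')$ is the set of values of $Z_j$ that would produce the actual outgoing messages of $j$ in rounds up to $t'+1$, given its actual incoming messages. Let $h_j(t')$ be the gradient of $s\mapsto\log\Prob(Z_j\in\cR\mid s)$, evaluated at this cell $\cR$ and at the true $s$. Put $x_j(t')=\E\|h_j(t')\|^2$ and $x_j(-1)=0$. Cells of measure zero may be ignored. For the others, the probability is positive and smooth with bounded gradient, since $s$ enters through the mean of a Gaussian matrix.

Let $\Pi$ list all messages sent from states in the past of $(k,t)$. Every message received in such a state is also in the list. Hence $\Pi$ determines the cell $\cR_{j,\Pi}$ of each state $(j,\ell_{jk}(t))$, taken to be the whole space if $\ell_{jk}(t)=-1$. By induction on the rounds, the event $\Pi=\pi$ is the product set $\prod_j\cR_{j,\pi}$.

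These product sets partition the sample space. Put $f_{j,\pi}(s)=\Prob(Z_j\in\cR_{j,\pi}\mid s)$. Integrating each $Z_j$ against its law for a separate waveform $s_j$ gives
\[
\sum_\pi\prod_jf_{j,\pi}(s_j)=1\qquad\text{for all }s_1,\ldots,s_K.
\]
Differentiate in $s_i$ and $s_j$, with $i\ne j$, and then set all waveforms equal. This shows that the vectors $h_j(\ell_{jk}(t))$ are orthogonal in $L^2$. Theorem~\ref{t:node}, with $g_\pi=\prod_{j\ne k}f_{j,\pi}$, now gives
\[
x_k(t)\le\Big(1+\frac1\Lambda\Big)\kappa_k\sum_{j\ne k}x_j\big(\ell_{jk}(t)\big)+\Lambda^C\frac mN .
\]
The same inequality holds at every earlier state. Since $\kappa_j\ge1/\Lambda$, induction and \eqref{e:y} yield
\[
x_j(t')\le(1+1/\Lambda)^{t'}\Lambda^{C+1}(m/N)\,\kappa_jy_j(t').
\]
As $t\le\Lambda$, the total information $\sum_jx_j(\ell_{jk}(t))$ of $\Pi$ is $\lesssim(m/N)y_k(t)$.

The Gaussian logarithmic Sobolev inequality \cite{BGL}, applied to each function $\Prob(\Pi=\pi\mid s)$ and summed over $\pi$, bounds $I(s;\Pi)$ by half of this total. For a fixed unit vector $w$ we have $\E\exp(|w^Hs|^2/2)=2$. The Donsker--Varadhan inequality therefore gives
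\[
\E|\tilde v^Hs|^2\le2I(s;\Pi)+2\log2 .
\]
Since $\|v-\tilde v\|\le1/N$, the first bound follows.

For the second bound, drop the conditioning on the norms. Given $Z$ and $s$, the vector $a_k$ has law $\mathcal{CN}(\nu Z_ks,\nu I)$, where $\nu=(N/\beta+\|s\|^2)^{-1}\le\beta/N$. Hence
\[
\E|u^Ha_k|^2\le\frac\beta N+\frac{\beta^2}{N^2}\,\E\big|(Z_k^Hu)^Hs\big|^2 .
\]
Outside an exponentially unlikely event, $\|Z_k\|^2\le CN$. It remains to apply the first bound to the direction of $Z_k^Hu$.
\end{proof}

Theorem~\ref{t:conv} remains valid when further independent sources are added to $Z$, because they can be generated from the shared seed.

\section{Performance Analysis of the Non-Backtracking Power Method}\label{s:alg}

\subsection{The Algorithm}

The non-backtracking power method (nb-PM) does not wait for a network average. Each node processes what arrives and forwards only the new part of the result.

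For a state $e=(k,t)$, write $y_e=y_k(t)$, $\kappa_e=\kappa_k$ and $\delta_e=y_k(t)-y_k(t-1)$. The states whose messages first reach $k$ at time $t\ge1$ form the set
\[
\In(e)=\{(j,t'):\ j\ne k,\ \ell_{jk}(t-1)<t'\le\ell_{jk}(t)\}.
\]
By \eqref{e:y}, $\delta_e=1$ for $t=0$, and $\delta_e=\sum_{e'\in\In(e)}\kappa_{e'}\delta_{e'}$ for $t\ge1$.

The method works on blocks of $r$ columns. Right blocks $V$ have $N$ rows, and left blocks $U$ have $M_k$ rows. The operation $\orth$ projects its argument off all blocks of the same kind that this operation has previously returned at the node. It then replaces the result $A$ by $A(A^HA)^{-1/2}$. Put $J=\lceil\Lambda\log N\rceil$, so that $\gamma_k^J\le1/N$. In each state $e=(k,t)$ with $\delta_e>0$, node $k$ performs three steps.

\begin{enumerate}
\item It forms an input block $B_e$. For $t=0$, the entries are independent $\mathcal{CN}(0,1/N)$ variables. For $t\ge1$,
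\[
B_e=\sum_{e'\in\In(e)}(\kappa_{e'}\delta_{e'}/\delta_e)^{1/2}\,O_{e'} .
\]
\item It runs $J$ Golub--Kahan steps \cite{GK} on its own data:
\[
V_0=\orth(B_e),\qquad U_i=\orth(Z_kV_{i-1}),\qquad V_i=\orth(Z_k^HU_i).
\]
\item It rounds the entries of $O_e=\sum_{i=1}^J(\gamma_k^i/\kappa_k)^{1/2}V_i$ to precision $N^{-2}$. This block is flooded through the network, crossing each directed link at most once.
\end{enumerate}
The estimate at $(k,t)$ is the column space of
\[
Y=\sum_{t'\le t}\big(\delta_{(k,t')}/y_k(t)\big)^{1/2}B_{(k,t')}.
\]
We denote the projector onto this space by $P_Y$. Only the states in the past of $(k,t)$ need to be run.

\subsection{The Accuracy of the nb-PM}

\begin{thm}\label{t:alg}
Assume A1 and A2, and let $r\,y_k(t)\le N\Lambda^{-C_1}$. The nb-PM uses at most $rN\Lambda^{C_1}$ bits, and with probability at least $1-4/\Lambda$,
\[
\|P_Ys\|^2\ge\Lambda^{-4}\,r\,y_k(t).
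\]
\end{thm}
\begin{proof}
See Appendix~\ref{a:alg}.
\end{proof}

\begin{cor}\label{c:curve}
Let $m=\lceil N\Lambda^{C}\rceil$ with $C$ large enough. On every network satisfying A1 and A2, the supremum of $\E|v^Hs|^2$ over all protocols and all unit vectors $v$ computed from the state $(k,t)$ is
\[
\min\{y_k(t),N\},\quad\text{up to a factor }\Lambda^{O(1)}.
\]
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{t:conv} and $\E\|s\|^2=N$. For the lower bound, a constant vector suffices if $N<\Lambda^{C_1+3}$. If $y_k(t)\le N\Lambda^{-C_1}$, apply Theorem~\ref{t:alg} with $r=1$. Otherwise, take an earliest state $e$ in the past of $(k,t)$ with $y_e\ge N\Lambda^{-C_1-3}$. Since $\sum_j\kappa_j\le\Lambda^2$, Eq.~\eqref{e:y} gives $y_e\le N\Lambda^{-C_1}$. Apply Theorem~\ref{t:alg} at $e$ and forward the rounded result to $k$.
\end{proof}

\subsection{The Optimal Number of Rounds on a Static Network}

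Now let the links of a connected undirected graph be available in every round. Denote its hop distances by $d_{jk}$ and its diameter by $\Delta$. For $\gamma_k<1<\gamma$, define $\omega>0$ by
\begin{equation}\label{e:omega}
\lambda_{\max}\Big(\big[\sqrt{\gamma_j\gamma_k}\,e^{-\omega d_{jk}}\big]_{j,k}\Big)=1 .
\end{equation}
The left side decreases strictly from $\gamma$ to $\max_k\gamma_k$, so the solution is unique. Since $T^TT=\operatorname{diag}(M_k)$, this is the equation stated in the introduction.

At the end of a protocol, node $k$ outputs a vector in $\mathbb C^{M_k}$. Let $\tilde u$ be the stacked output, scaled to unit length.

\begin{thm}\label{t:static}
Assume A1. Let $N\to\infty$ with $\beta$ fixed and with $\gamma$ converging to a limit above one. The graph may depend on $N$. Put $\Lambda_0=\max_k\{K,\log N,1/\gamma_k,1/(1-\gamma_k)\}$. There is a constant $C$, depending only on $\beta$ and the limit of $\gamma$, such that the following holds whenever $N\Lambda_0^C\le m\le N^2$.
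\begin{itemize}
\item[(a)] Every protocol with $m$ bits and at most
\[
\omega^{-1}\big(\log(N^2/m)-C\log\Lambda_0\big)
\]
rounds has $\tilde u^Ha\to0$ and $\tilde u^H\hat u\to0$ in probability.
\item[(b)] Some protocol with $m$ bits and at most
\[
\omega^{-1}\log(N^2/m)+C\Delta\log\Lambda_0
\]
rounds has $|\tilde u^H\hat u|\to1$ in probability.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{a:static}.
\end{proof}

For a fixed graph with all $\gamma_k$ bounded away from $0$ and $1$, the two times differ by $O(\log\log N)$. For growing networks, they agree to leading order whenever $\omega\Delta\log\Lambda_0=o(\log(N^2/m))$. Bandwidth has only a logarithmic effect: raising $m$ from about $N$ to $N^{3/2}$ halves the number of rounds.

\section{Examples}\label{s:ex}

The values below are computed from \eqref{e:y} and \eqref{e:omega}. In each comparison, $N$ tends to infinity first and $m\le N^{2-\epsilon}$ for a fixed $\epsilon>0$.

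\subsection{The Role of the Topology}

Let $\bar d=\sum_{j,k}M_jM_kd_{jk}/M^2$ be the mean distance between two sensors. Testing \eqref{e:omega} on the vector $(\sqrt{\gamma_k})_k$ and using Jensen's inequality gives
\begin{equation}\label{e:jensen}
1/\omega\le\bar d/\log\gamma\le\Delta/\log\gamma .
\end{equation}
For a fixed graph and fixed ratios $M_k/M$, the eigenvalue in \eqref{e:omega} is $\gamma(1-\omega\bar d+O(\omega^2))$. Hence $1/\omega\sim\bar d/(\gamma-1)$ as $\gamma\downarrow1$. Near the threshold, the topology acts through the mean distance alone. The mixing time of the AC protocol plays no role.

For $K$ equal nodes, the complete graph has $e^\omega=(K-1)\gamma/(K-\gamma)$. A long ring has $\omega\sim2z/K$, where $(1-e^{-z})/z=1/\gamma$.

Suppose instead that a single token circles the ring, so that one directed link is active per round. By \eqref{e:y}, the gain grows at the rate $\omega$ given by $(\gamma/K)\sum_{j=0}^{K-1}e^{-\omega j}=1$. Thus $\omega\sim z/K$. By Corollary~\ref{c:curve}, using one of the $2K$ directed links at a time costs only a factor of two in speed.

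\subsection{Comparison with Consensus-Based Methods}

Call a method \emph{staged} if the nodes consult their data only at the start of a stage. At that moment each node computes a string, and the network spends at least $\Delta$ rounds combining the strings. The strings have $m$ bits in total. The d-PM with $P\ge\Delta$ is staged, and so is any iteration with an exact average in each step. For $P<\Delta$, the mask $TW^PT^T$ still has zero entries.

One stage can be simulated by one round on the complete graph, with at most $K$ times as many bits. Let $\omega_c$ be the rate of that graph. By Theorem~\ref{t:static}(a), a staged method needs at least $(1-o(1))(\Delta/\omega_c)\log(N^2/m)$ rounds. On an incomplete graph $\Delta/\omega_c>1/\omega$, because $d_{jk}\le\Delta$ with strict inequality for neighbors.

The six-node network of \cite{SPZ} consists of two triangles joined by an edge. For equal nodes and $q=e^{-\omega}$, Eq.~\eqref{e:omega} becomes
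\[
1+q+q^3+\sqrt{q^6+2q^2(1+q)^2}=6/\gamma .
\]
At $\gamma=2$, the optimal coefficient is $1/\omega\approx1.74$. Every staged method has a coefficient of at least $3/\log2.5\approx3.27$.

The loss can be arbitrarily large. Take $K$ equal nodes with $\gamma=3$, and place half of them in a clique and the rest on an attached path. The clique alone forces $\omega\ge\log(3/2)$, whereas $\Delta/\omega_c$ is of order $K$.

\section{Conclusions}

The recursion \eqref{e:y} gives the speed at which any network can extract a weak source, and the nb-PM attains that speed. On a static graph, the optimal number of rounds follows from the eigenvalue equation \eqref{e:omega}. Reaching consensus in every iteration is slower than necessary on every incomplete graph.

The bounds lose factors polynomial in $\Lambda$, so they are informative only when $K$ is at most a small power of $N$. The algorithm was analyzed for one source of known SNR. Steering vectors with a known parametric structure are not covered.

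\appendix

\section{Proof of Theorem~\ref{t:node}}\label{a:node}

We first prove \eqref{e:node} for a noisy version of $s$, with error terms that involve the Hessians of $\log f$ and $\log g$. These Hessians also govern how the two informations change with the noise level. A differential inequality then removes them.

\medskip\noindent\emph{Step 1: Real coordinates.}
Put $D=2N$, $n=2M_k$, $\alpha=M_k/N$, $c=\sigma/(1+\sigma)$ and $b=m/N\ge1$. Put $\kappa=\sigma^2/(\alpha-\sigma^2)$, so that $\kappa=\kappa_k+\tO(N^{-1/3})$. Let $X$ be the real $n\times D$ matrix that represents $\sqrt2Z_k$, and regard $s$ as a standard Gaussian vector in $\mathbb R^D$. Write $a_k=\sqrt\sigma\,u$, where $u$ is uniform on the unit sphere of $\mathbb R^n$.

Given $u$, the columns of $Z_k$ are independent $\mathcal{CN}(0,I+\sigma uu^H)$ vectors. Hence the density of $u$ given $X$ is proportional to $\exp(c\|X^Tu\|^2/2)$. The vector $V_0=X^Tu/\sqrt{1+\sigma}$ is standard Gaussian and independent of $u$. Given $(X,u)$, the law of $s$ is $\mathcal N(\sqrt c\,V_0,(1-c)I)$.

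Let $V_\tau$ be an Ornstein--Uhlenbeck process started at $V_0$ and driven by independent noise. Its generator is $L=(\tr\nabla^2-v\cdot\nabla)/2$, and its semigroup is $P_\tau$. We may take $s=V_{\tau_0}$, where $e^{-\tau_0}=c$. Note that $\tau_0\ge1/C$ and $e^{\tau_0}\lesssim1$.

\medskip\noindent\emph{Step 2: The local spectrum.}
Let $\lambda_\circ$ be the midpoint of $\lambda_+=(1+\sqrt\alpha)^2$ and $\lambda_*=(\alpha+\sigma)/c$. We have $\lambda_*\le C$ and $\lambda_*-\lambda_+=(\sqrt\alpha-\sigma)^2/\sigma\ge\Lambda^{-C}$. Define
\[
\phi(\lambda)=\frac{\lambda}{\sigma(\lambda_*-\lambda)}\quad(0\le\lambda\le\lambda_\circ),
\qquad \phi(\lambda)=\phi(\lambda_\circ)\quad(\lambda>\lambda_\circ).
\]
Put $\Phi=\phi(X^TX/D)$ and $\Omega=\{\|X\|^2\le\lambda_\circ D\}$. We claim that
\begin{equation}\label{e:rmt}
\Prob(\Omega^c)\le e^{-N^{1/4}},\qquad
\frac{\E\tr(\Phi-I)}D=\tO(N^{-1/5}),\qquad
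\frac{\E\tr(\Phi-I)^2}D=\frac\kappa{c^2}+\tO(N^{-1/5}).
\end{equation}

Rotate $u$ to the first coordinate and bidiagonalize $Z_k$, starting with the first row \cite{DE}. Then $\|Z_k\|$ is the norm of the adjacency matrix of a weighted path. The squared weights are $(1+\sigma)\Gamma_N,\Gamma_{M_k-1},\Gamma_{N-1},\Gamma_{M_k-2},\ldots$, where $\Gamma_j$ is a gamma variable of shape $j$. Except with probability $e^{-N^{1/4}}$, the weights are at most $(1+N^{-1/3})\sqrt N$ times
\[
\sqrt{1+\sigma},\ \sqrt\alpha,\ 1,\ \sqrt\alpha,\ 1,\ldots
\]
Because $\sigma<\sqrt\alpha$, the Schur test with the vector $((1+\sigma)^{-1/2},1,1,\ldots)$ bounds the norm of the latter path by $1+\sqrt\alpha$. This proves the first claim.

Let $\chi$ be $\phi-1$ or $(\phi-1)^2$. The function $\tilde\chi(x)=\chi(x^2)$ has supremum, total variation and Lipschitz constant $\lesssim1$. On symmetric matrices it has the same Lipschitz constant in the Frobenius norm.

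By interlacing, replacing $Z_k$ by pure noise changes the normalized trace of $\chi(Z_k^HZ_k/N)$ by $\tO(1/N)$. By unitary invariance, the expected normalized trace equals the expected $(1,1)$ entry. Bidiagonalizing from the first column expresses this entry as the corner entry of $\tilde\chi$ applied to a path. The first $d=\lceil N^{1/5}\rceil$ weights of this path are within $O(N^{-1/3})$ of $\sqrt\alpha,1,\sqrt\alpha,\ldots$, and all weights are bounded, except with probability $e^{-N^{1/4}}$.

Replacing the first $d$ weights by these values costs $\tO(\sqrt d\,N^{-1/3})$. By Jackson's theorem, $\tilde\chi$ is within $\tO(1/d)$ of a polynomial of degree $d$ on the relevant interval. The corner entry of that polynomial depends only on the first $d$ weights. So the expected normalized trace is $\int\chi\,d\mu+\tO(N^{-1/5})$, where $\mu$ is the spectral law of the square of the infinite periodic path.

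This is the Marchenko--Pastur law, supported in $[0,\lambda_+]$. For $z>\lambda_+$, its transform $S(z)=\int(z-\lambda)^{-1}d\mu$ is the smaller root of $z=1/S+\alpha/(1-S)$. At $z=\lambda_*$ this gives
\[
S=\frac\sigma{\alpha+\sigma},\qquad \lambda_*S=1+\sigma,\qquad -\frac{S'}{S^2}=1+\kappa .
\]
Hence $\int\phi\,d\mu=1$ and $\int(\phi-1)^2d\mu=\kappa/c^2$, which proves \eqref{e:rmt}.

\medskip\noindent\emph{Step 3: Information along the process.}
For $0<\tau<\tau_0$, put
\[
f_{\pi,\tau}(v)=\Prob(Z_k\in\cR_\pi\mid V_\tau=v),\qquad g_{\pi,\tau}=P_{\tau_0-\tau}g_\pi .
\]
By reversibility, $f_{\pi,\tau}=P_\tau f_{\pi,0}$. H\"older's inequality in the Gaussian formula for $P_\tau$ bounds each derivative of $f_{\pi,\tau}$ by a multiple of $f_{\pi,\tau}^{9/10}$, and likewise for $g_{\pi,\tau}$. This justifies the differentiations and integrations below.

Write $V=V_\tau$. Let $p$ and $H_f$ be the gradient and Hessian of $\log f_{\Pi,\tau}$ at $V$. Let $q$ and $H_g$ be those of $\log g_{\Pi,\tau}$. Put $F(\tau)=\E\|p\|^2$ and $G(\tau)=\E\|q\|^2$. The two expectations in \eqref{e:node} are $F(\tau_0)$ and $G(\tau_0)$, and we may assume that the latter is finite.

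Given $V$, the probability of $\Pi=\pi$ is $f_{\pi,\tau}(V)g_{\pi,\tau}(V)$. For $f=f_{\pi,\tau}$, Bochner's formula \cite{BGL} reads
\[
(L-\partial_\tau)\frac{\|\nabla f\|^2}f=f\big(\|\nabla^2\log f\|_F^2+\|\nabla\log f\|^2\big).
\]
The same holds for $g_{\pi,\tau}$ with time reversed. Since $L$ is symmetric,
\begin{equation}\label{e:flow}
F'=-F-\E\|H_f\|_F^2,\qquad G'=G+\E\|H_g\|_F^2 .
\end{equation}
Put $\bar F=e^{\tau-\tau_0}F$ and $\bar G=e^{\tau_0-\tau}G$. The relation $\nabla P_\tau=e^{-\tau/2}P_\tau\nabla$ and Jensen's inequality give
\begin{equation}\label{e:ends}
F(\tau_0)\le\bar F(\tau),\qquad \bar G(\tau)\le G(\tau_0).
\end{equation}

For almost every $Z_k$ and all $v'$, we have $\sum_\pi\ind\{Z_k\in\cR_\pi\}g_{\pi,\tau}(v')=1$. Hence also $\sum_\pi f_{\pi,\tau}(v)g_{\pi,\tau}(v')=1$ for all $v,v'$. Put $H=H_f+pq^T$. Differentiating these two identities gives
\begin{equation}\label{e:bart}
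\E[p\mid V]=0,\qquad \E\tr H=\E\tr H_f=-F,\qquad \E[qq^T+H_g\mid X,V]=0 .
\end{equation}

From now on $\tau\in[\tau_0/3,2\tau_0/3]$. Put $\rho=e^{-\tau/2}$ and $\rho'=e^{-(\tau_0-\tau)/2}$, both of which are bounded away from one. Differentiating the Gaussian kernels gives
\[
p=\frac{\rho}{1-\rho^2}\,\E[V_0-\rho V\mid V,\Pi],\qquad
q=\frac{\rho'}{1-\rho'^2}\,\E[s-\rho'V\mid X,u,V,\Pi].
\]
With \eqref{e:bart} and Jensen's inequality, it follows that
\begin{equation}\label{e:score}
(1-\rho^2)F=\rho\,\E[p\cdot V_0],\qquad \E[qq^T\mid X,u,V]\preceq CI .
\end{equation}

\medskip\noindent\emph{Step 4: The record reveals little about the local eigenvectors.}
Let $\Psi=\chi(X^TX/D)$, with $\chi$ as in Step 2, and let $\bar\chi=\E\tr\Psi/D$. We claim that every square-integrable matrix function $B$ of $(V,\Pi)$ satisfies
\begin{equation}\label{e:dec}
\big|\E\tr(\Psi B)-\bar\chi\,\E\tr B\big|\lesssim\big(b\,\E\|B\|_F^2\big)^{1/2}.
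\end{equation}
Given $u$, the matrix $Z_k$ is Gaussian with bounded covariance, and its law is invariant under unitary multiplication on the right. Thus $\E[\Psi\mid u]=\bar\chi I$. For a fixed matrix $B_0$, the function $\tr(\Psi B_0)$ has Lipschitz constant $\lesssim\|B_0\|_F/\sqrt D$ in $X$. Gaussian concentration gives, for all real $\theta$,
\[
\E\big[\exp\big(\theta\tr((\Psi-\bar\chi I)B_0)\big)\,\big|\,u\big]\le\exp\big(\Lambda^C\theta^2\|B_0\|_F^2/D\big).
\]
By the Donsker--Varadhan inequality,
\[
\theta\,\E\tr((\Psi-\bar\chi I)B)\le I(X;V,\Pi\mid u)+\Lambda^C\theta^2\,\E\|B\|_F^2/D .
\]
The mutual information is at most $-(D/2)\log(1-\rho^2)+m\log2\le CbD$. Optimizing over $\theta$ proves \eqref{e:dec}.

We apply \eqref{e:dec} with $B=H_f$ and with $B=H_g$, and use \eqref{e:rmt} and \eqref{e:bart}. With $h=\E\|H_f\|_F^2+\E\|H_g\|_F^2$, the results are
\begin{align}
\E\tr((\Phi-I)H_f)&=\tO\big(N^{-1/5}F+\sqrt{bh}\big),\label{e:d1}\\
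\E\|(\Phi-I)q\|^2=-\E\tr((\Phi-I)^2H_g)&=\frac\kappa{c^2}\,G+\tO\big(N^{-1/5}G+\sqrt{bh}\big).\label{e:d2}
\end{align}

\medskip\noindent\emph{Step 5: Integration by parts in $u$.}
For a smooth vector field $\mathsf v$ on $\mathbb R^n$, the divergence theorem on the sphere gives
\begin{equation}\label{e:ibp}
\E\big[\tr((I-uu^T)\nabla\mathsf v)\mid X\big]=\E\big[\mathsf v\cdot(\zeta I-cXX^T)u\mid X\big],
\qquad \zeta=n-1+\sigma\|V_0\|^2 .
\end{equation}
Put $\zeta_0=n+\sigma D=cD\lambda_*$, so that $\E(\zeta-\zeta_0)^2\le CD$. On $\Omega$, define
\[
A=(1+\sigma)^{-1/2}(\zeta_0I-cXX^T)^{-1}X,\qquad w=A^Tu .
\]
There we have $X^TA/\sqrt{1+\sigma}=\Phi$, $\|w\|\lesssim D^{-1/2}$ and $\|V_0\|\le C\sqrt D$.

Define
\[
\psi(v)=\sum_\pi\ind\{Z_k\in\cR_\pi\}\,g_{\pi,\tau}(v)\,\nabla\log f_{\pi,\tau}(v).
\]
Then $\psi(V)=\E[p\mid X,u,V]$ and $\nabla\psi(V)=\E[H\mid X,u,V]$. Write $V=\rho X^Tu/\sqrt{1+\sigma}+\xi$, where $\xi$ is independent of $(X,u)$. For fixed $X$ and $\xi$, apply \eqref{e:ibp} to $\mathsf v(u)=A\psi(V)$. Taking expectations,
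\[
\E[\ind_\Omega\,p\cdot V_0]=\E\big[\ind_\Omega\big(\rho\tr(\Phi H)-\rho\,w^THV_0-(\zeta-\zeta_0)\,w\cdot p\big)\big].
\]
Here $w^THV_0=w^TH_fV_0+(w\cdot p)(q\cdot V_0)$. By the Cauchy--Schwarz inequality and the second part of \eqref{e:score}, the last two terms of the display contribute $\tO(\sqrt F+\sqrt h)$. The same tools and \eqref{e:rmt} allow us to remove the indicator from the other terms at no greater cost.

We substitute this into the first part of \eqref{e:score} and use $\E\tr H=-F$. This yields
\[
F=\rho^2\,\E\tr((\Phi-I)H_f)+\rho^2\,\E[p\cdot(\Phi-I)q]+\tO(\sqrt F+\sqrt h).
\]
The middle term is at most $F/2+\rho^4\E\|(\Phi-I)q\|^2/2$. Put $\eta=1/(3\Lambda)$ and insert \eqref{e:d1} and \eqref{e:d2}. The term $\tO(\sqrt F)$ is at most $\eta F/10+\tO(1)$. For $C_0$ large, we obtain
\[
F\le(1+\eta)\rho^4c^{-2}\kappa\,G+\Lambda^C(1+\sqrt{bh}).
\]
Since $\rho^4c^{-2}=e^{2(\tau_0-\tau)}$, Eq.~\eqref{e:ends} turns this into
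\begin{equation}\label{e:key}
\bar F(\tau)\le(1+\eta)\kappa\,G(\tau_0)+\Lambda^C\big(1+\sqrt{b\,h(\tau)}\big).
\end{equation}

\medskip\noindent\emph{Step 6: Removing the Hessians.}
With the constant of \eqref{e:key}, define
\[
z(\tau)=\bar F(\tau)-(1+\eta)\kappa\,G(\tau_0)-\eta\kappa\,\bar G(\tau)-\Lambda^C .
\]
By \eqref{e:flow}, $z$ is nonincreasing and $h\lesssim-z'$. Suppose that $z(2\tau_0/3)>0$. Then $z>0$ on the whole interval, and \eqref{e:key} gives $z^2\lesssim-bz'$. Equivalently, $1\lesssim b\,(1/z)'$. Integration over $[\tau_0/3,2\tau_0/3]$ shows that $z(2\tau_0/3)\lesssim b$. This bound also holds if $z(2\tau_0/3)\le0$. By \eqref{e:ends},
\[
F(\tau_0)\le(1+2\eta)\kappa\,G(\tau_0)+\Lambda^Cb .
\]
Finally, $(1+2\eta)\kappa\le(1+1/\Lambda)\kappa_k$ for $C_0$ large. \qed

\section{Proof of Theorem~\ref{t:alg}}\label{a:alg}

We show that the correlations of the blocks with the signal obey a linear system up to small errors, and that this system is stable.

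There are at most $\Lambda^2$ states. Each sends a block of $O(rN\log N)$ bits over at most $\Lambda^2$ links, which proves the bit count. Put $y_*=y_k(t)$ and $\varepsilon=(ry_*/N)^{1/2}\le\Lambda^{-C_1/2}$. By \eqref{e:y}, every state $e$ in the past of $(k,t)$ has $y_e\le\Lambda y_*$. The exponents hidden in $\lesssim$ below do not depend on $C_1$.

\medskip\noindent\emph{Step 1: Gaussian representation.}
Condition on $a$ and $s$, and order the operations by time. Consider an operation at node $j$. Let $\mathcal P$ and $\mathcal Q$ project onto the right and left blocks that $\orth$ has returned there so far.

Each block that multiplies $Z_j$ is determined by earlier results, and is orthogonal to the blocks used before on the same side. The part of $\Xi_j$ that is orthogonal on both sides to those blocks is still standard Gaussian; this is the conditioning argument of \cite{Bol}. After adding independent Gaussian components in the discarded directions, we can write
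\begin{equation}\label{e:rep}
\mathcal Q^\perp Z_jV_{i-1}=\mathcal Q^\perp(a_js^HV_{i-1}+G),\qquad
\mathcal P^\perp Z_j^HU_i=\mathcal P^\perp(s\,a_j^HU_i+G').
\end{equation}
Each operation has its own standard Gaussian block $G$ or $G'$, independent of $a$, $s$ and everything before it. We also write the initial blocks as $G'/\sqrt N$. The rows $g=a_j^HG/\|a_j\|$ and $g'=s^HG'/\|s\|$ are independent and standard Gaussian.

There are $\lesssim r$ columns in all. Standard bounds on the singular values of Gaussian matrices \cite{Ver} show that the following hold together with probability at least $1-1/\Lambda$:
\begin{itemize}
\item $\|s\|^2/N$ and all $\|a_j\|^2\beta/\gamma_j$ are $1+\tO(\varepsilon)$.
\item The joint Gram matrix of all blocks $G'/\sqrt N$ is $I+\tO(\varepsilon)$, and so is the Gram matrix of each $G/\sqrt{M_j}$.
\item In every operation, $\|\mathcal PG'\|$, $\|\mathcal QG\|$, $\|g\|$ and $\|g'\|$ are $\lesssim\sqrt r$.
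\end{itemize}
We work on this event.

\medskip\noindent\emph{Step 2: The linear system.}
Put $\theta(V)=s^HV$ for right blocks, inputs, outputs and $Y$. Put $\theta(U)=\sqrt N\,a_j^HU$ for left blocks. We compare these rows with the solution $\theta^\circ$ of
\begin{equation}\label{e:lin}
\begin{aligned}
\theta^\circ(B_{(j,0)})&=g', &\qquad \theta^\circ(U_i)&=\sqrt{\gamma_j}\,\theta^\circ(V_{i-1})+\sqrt\beta\,g,\\
\theta^\circ(V_0)&=\theta^\circ(B_e), & \theta^\circ(V_i)&=\theta^\circ(U_i)+g' .
\end{aligned}
\end{equation}
The system is completed by the linear combinations that define $O_e$, $B_e$ and $Y$.

We claim that it is stable in the following sense. If every equation of every state $e'$ is perturbed by a row of norm at most $x\sqrt{y_{e'}}$, then every row of a state $e$ changes by $\lesssim x\sqrt{y_e}$. In particular, $\theta^\circ(Y)$ changes by $\lesssim x\sqrt{y_*}$.

Let $w(e',e)$ be the sum of $\kappa_{e_0}\cdots\kappa_{e_{p-1}}$ over all chains $e'=e_0,\ldots,e_p=e$ with $e_{i-1}\in\In(e_i)$. Such a chain is an itinerary traveled as fast as possible from $e'$. We have
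\begin{equation}\label{e:paths}
\delta_{e'}\,w(e',e)\le\delta_e,\qquad y_{e'}\,w(e',e)\le\Lambda y_e .
\end{equation}
The first inequality follows by unrolling the recursion for $\delta_e$. For the second, append an itinerary counted by $w(e',e)$ to one counted by $y_{e'}$. The result is counted by $y_e$, and it arises in at most $t+1\le\Lambda$ ways.

Within a state $e$ at node $j$, the coefficient of $\theta^\circ(B_e)$ in $\theta^\circ(O_e)$ is
\[
\kappa_j^{-1/2}\sum_{i=1}^J\gamma_j^i=\sqrt{\kappa_j}\,(1-\gamma_j^J),
\]
and all coefficients within the state are $\lesssim1$. Multiplying along chains, the coefficient of $\theta^\circ(O_{e'})$ in $\theta^\circ(B_e)$ is nonnegative and at most
\[
w(e',e)\Big(\frac{\delta_{e'}}{\kappa_{e'}\delta_e}\Big)^{1/2}\le\Big(\frac{w(e',e)}{\kappa_{e'}}\Big)^{1/2}\lesssim\Big(\frac{y_e}{y_{e'}}\Big)^{1/2},
\]
by \eqref{e:paths}. Summing over the $\lesssim1$ equations proves the claim. Treating $g$ and $g'$ as perturbations of the zero solution, we find that all rows $\theta^\circ$ of a state $e$ have norm $\lesssim\sqrt{ry_e}$.

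\medskip\noindent\emph{Step 3: The true rows follow the linear system.}
We use induction over the operations. Suppose that every row computed so far, in any state $e'$, is within $\sqrt{ry_{e'}}$ of $\theta^\circ$. Consider the next operation, in a state $e$ at node $j$. The earlier blocks of this node are orthonormal and $y_j$ is nondecreasing, so
\begin{equation}\label{e:proj}
\|\mathcal Ps\|\lesssim\sqrt{ry_e},\qquad \sqrt N\,\|\mathcal Qa_j\|\lesssim\sqrt{ry_e}.
\end{equation}

After division by $\sqrt{M_j}$ and $\sqrt N$, the two matrices in \eqref{e:rep} equal $G/\sqrt{M_j}+\tO(\varepsilon)$ and $G'/\sqrt N+\tO(\varepsilon)$. Normalization therefore multiplies them on the right by $I+\tO(\varepsilon)$. In particular, $V_i=G'/\sqrt N+\tO(\varepsilon)$ for $i\ge1$. This bound uses only Step 1 and the induction hypothesis, so it does not deteriorate from one operation to the next. Moreover,
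\begin{align*}
\theta(U_i)&=(N/M_j)^{1/2}\big(\|\mathcal Q^\perp a_j\|^2\,\theta(V_{i-1})+a_j^HG-a_j^H\mathcal QG\big)\big(I+\tO(\varepsilon)\big),\\
\theta(V_i)&=\big(N^{-1}\|\mathcal P^\perp s\|^2\,\theta(U_i)+N^{-1/2}(s^HG'-s^H\mathcal PG')\big)\big(I+\tO(\varepsilon)\big).
\end{align*}
By Step 1 and \eqref{e:proj}, these are the equations of \eqref{e:lin} with errors $\lesssim\varepsilon\sqrt{ry_e}$. Rounding changes $O_e$ by at most $1/N$ in norm, so its effect is no larger.

It remains to treat $V_0$. Each input $B_e$ is within $\tO(\varepsilon)$ of a combination of blocks $G'/\sqrt N$ whose coefficient vector has unit length. The sets $\In(j,t')$ are disjoint for different $t'$ and contain no state of node $j$. Hence the inputs of node $j$ and its own blocks $V_i$, $i\ge1$, involve disjoint sets of Gaussian blocks. Their joint Gram matrix is therefore $I+\tO(\varepsilon)$. The earlier ones span the range of $\mathcal P$, so $\|\mathcal PB_e\|\lesssim\varepsilon$. By \eqref{e:proj},
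\[
\theta(V_0)=\big(\theta(B_e)-s^H\mathcal PB_e\big)\big(I+\tO(\varepsilon)\big)=\theta(B_e)+\tO\big(\varepsilon\sqrt{ry_e}\big).
\]

By stability, the new row is within $\tO(\varepsilon\sqrt{ry_e})$ of $\theta^\circ$. For $C_1$ large, this closes the induction. It also gives $\|Y\|\le2$ and
\begin{equation}\label{e:close}
\|\theta(Y)-\theta^\circ(Y)\|\le\Lambda^{-3}\sqrt{ry_*}.
\end{equation}

\medskip\noindent\emph{Step 4: The size of the output.}
Without conditioning on the event of Step 1, the row $\theta^\circ(Y)$ has $r$ independent centered Gaussian entries of equal variance. The coefficients in $\theta^\circ(Y)$ of the $K$ initial rows add up to at least
\[
(1-1/N)^t\,y_*^{-1/2}\sum_j\sum_{t'\le t}w\big((j,0),(k,t')\big)=(1-1/N)^t\sqrt{y_*}\ge\sqrt{y_*}/2 .
\]
Hence the variance is at least $y_*/(4K)$. A gamma variable of shape $r$ falls below $r/\Lambda$ with probability at most $3/\Lambda$. Outside that event, $\|\theta^\circ(Y)\|\ge\sqrt{ry_*}/(2\Lambda)$. With \eqref{e:close} and $\Lambda\ge8$,
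\[
\|P_Ys\|\ge\frac{\|\theta(Y)\|}{\|Y\|}\ge\frac{\sqrt{ry_*}}{8\Lambda}\ge\frac{\sqrt{ry_*}}{\Lambda^2}.
\]
The total failure probability is at most $4/\Lambda$. \qed

\section{Proof of Theorem~\ref{t:static}}\label{a:static}

Constants may now also depend on the limit of $\gamma$. By \eqref{e:jensen}, all times at which we apply Theorems~\ref{t:conv} and~\ref{t:alg} are $O(K\log N)$. So $\Lambda=\Lambda_0^3$ satisfies A2 for large $N$.

\medskip\noindent\emph{Growth of the gain.}
Let $A_{kj}=\kappa_je^{-\omega d_{jk}}$ for $j\ne k$, and let $A_{kk}=0$. By \eqref{e:omega}, there is a positive vector $f$ with $f_k=\sum_j\gamma_je^{-\omega d_{jk}}f_j$. The vector $x_k=(1-\gamma_k)f_k$ satisfies $Ax=x$. Thus $A$ has spectral radius one. Conjugation by $\operatorname{diag}(\sqrt{\kappa_k})$ makes $A$ symmetric, so $\|A^p\|\le\Lambda$ for all $p$.

An itinerary counted by $y_k(t)$ has total hop length at most $t$. Therefore
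\begin{equation}\label{e:up}
y_k(t)\le e^{\omega t}\sum_{p=0}^t[A^p\ind]_k\lesssim e^{\omega t}.
\end{equation}
Scale $x$ so that its largest entry is one. Then
\begin{equation}\label{e:low}
y_k(t)\ge x_ke^{\omega(t-\Delta)}\qquad(t\ge0).
\end{equation}
For $t\le\Delta$ this holds because $y_k(t)\ge1$. For larger $t$ it follows by induction from \eqref{e:y}.

\medskip\noindent\emph{Part (a).}
Let $u_k$ be the direction of the output of node $k$. The Cauchy--Schwarz inequality gives $|\tilde u^Ha|^2\le\sum_k|u_k^Ha_k|^2$. By Theorem~\ref{t:conv} and \eqref{e:up},
\[
\E|\tilde u^Ha|^2\lesssim me^{\omega t}/N^2 .
\]
If the constant in (a) is large enough, this bound tends to zero.

The density of $a$ given $Z$ depends only on $\|a\|$ and $\|Z^Ha\|$. It is therefore invariant under separate phase changes in an eigenbasis of $\hat R$, and $\E[aa^H\mid Z]$ is diagonal in that basis. Consequently,
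\[
\E|\tilde u^Ha|^2\ge\E\Big[|\tilde u^H\hat u|^2\;\E\big[|\hat u^Ha|^2\mid Z\big]\Big].
\]
By Section~\ref{s:model}, the inner expectation exceeds a positive constant with probability tending to one. Hence $\tilde u^H\hat u\to0$ in probability.

\medskip\noindent\emph{Part (b).}
Take $r=\lfloor m/(N\Lambda^{C_2})\rfloor\ge1$, with $C_2\ge C_1+10$ large. Let $(k,t)$ be an earliest state with $ry_k(t)\ge N\Lambda^{-C_1-3}$. As in Corollary~\ref{c:curve}, we have $ry_k(t)\le N\Lambda^{-C_1}$. By \eqref{e:low} and \eqref{e:jensen},
\[
t\le\Delta+1+\omega^{-1}\log(N/r)\le\omega^{-1}\log(N^2/m)+C\Delta\log\Lambda .
\]
Theorem~\ref{t:alg} gives $\|P_Ys\|^2\ge N\Lambda^{-C_1-7}$ with probability tending to one.

Let $\lambda_1\ge\cdots\ge\lambda_N$ and $v_1,\ldots,v_N$ be the eigenvalues and eigenvectors of $Z^HZ/N$. We show that $Y$ is correlated with $v_1$. Given $Z$ and $\|s\|$, the density of $s$ on its sphere is proportional to
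\[
\exp\Big(\varrho\sum_j\lambda_j|v_j^Hs|^2\Big),\qquad \varrho=\frac{\beta}{1+\beta\|s\|^2/N}.
\]
So the phases of the $v_j^Hs$ are independent and uniform. The variables $|v_j^Hs|^2$, $j\ge2$, are distributed as independent exponentials of rates $\varrho(\lambda_1-\lambda_j)$, conditioned to have sum at most $\|s\|^2$. Their means are therefore at most $1/(\varrho(\lambda_1-\lambda_2))$. By Section~\ref{s:model}, this is bounded by a constant with probability tending to one.

The projector $P_Y$ has rank at most $r$ and depends only on $Z$ and the seed. By Markov's inequality, with probability tending to one,
\[
\|P_Y(I-v_1v_1^H)s\|^2\le\Lambda r\le N\Lambda^{-C_1-9}.
\]
Comparing this with the lower bound on $\|P_Ys\|$ gives $\|P_Yv_1\|\ge\Lambda^{-C}$.

Node $k$ now applies $Z^HZ/N=\sum_jZ_j^HZ_j/N$ repeatedly to an orthonormal basis of the range of $Y$. Each product takes $2\Delta$ rounds along a shortest-path tree. With probability tending to one, $\lambda_1$ is bounded above and below and $\lambda_2/\lambda_1$ is bounded away from one. After $C\log\Lambda$ products, the span then contains a unit vector within $1/\Lambda$ of $v_1$.

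One more product lets node $k$ find the unit vector $v$ in this span with the largest Rayleigh quotient. That quotient is $\lambda_1-o(1)$, so the eigengap forces $|v^Hv_1|\to1$. Node $k$ broadcasts $v$, and node $j$ outputs $Z_jv$. Since $\hat u$ is proportional to $Zv_1$, we obtain $|\tilde u^H\hat u|\to1$.

The products amplify rounding errors by at most $\Lambda^C$, so $O(\log N)$ bits per entry suffice. This last phase uses $O(KrN\log N\log\Lambda)$ bits. The total is therefore at most $m$. \qed

\end{document}
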